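\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\tr}{tr}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\reg}{\mathcal R}
\newcommand{\cid}{C_{\mathrm{id}}}
\newcommand{\csim}{C_{\mathrm{id}}^{\mathrm{sim}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{VC Dimension and the Identification Capacity of the\\ Classical-Quantum Multiple Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For two senders with finite alphabets, Boche and Diadamo showed that the simultaneous identification capacity region of a memoryless classical-quantum multiple access channel is its transmission region. We show that this can fail for infinite input alphabets, even with a qubit output. For vanishing errors, a finite-dimensional output, and senders who can all affect that output, we find the exact region in two settings. For any number of senders and finitely many output states, it is determined by the transmission region and by which higher-arity Vapnik--Chervonenkis dimensions of the channel are infinite. For two senders and arbitrary output states, it is one of five explicit regions, selected by comparing the logarithms of the fat-shattering dimensions at margin $\eps$ with $\eps^{-2}$. Both results hold with and without the simultaneity restriction.
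\end{abstract}

\section{Introduction}

A transmission code lets the receiver recover a message. An identification code only lets the receiver test a candidate message, and with randomized encoding it can handle doubly exponentially many. Although the two tasks are measured on different scales, their capacities often agree.

Ahlswede and Dueck \cite{AD} found this agreement for discrete memoryless channels. It was extended to classical-quantum channels by L\"ober \cite{Lo} and by Ahlswede and Winter \cite{AW}, and to classical multiple access channels by Steinberg \cite{St}; see also Oohama \cite{Oo}. Boche and Diadamo \cite{BD} proved it for simultaneous codes on classical-quantum multiple access channels with two senders. These theorems assume finite input alphabets. Burnashev \cite{Bu} showed that identification capacity can be infinite for continuous-time channels, whose outputs are infinite-dimensional. Arbitrary inputs with a finite-dimensional output were studied, for one sender and deterministic codes, by Colomer, Deppe, Boche and Winter \cite{CDBW}.

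We keep the output finite-dimensional and ask how far the theorem of \cite{BD} extends to arbitrary input alphabets. For one sender the extra letters are of no use. A letter matters only through its output state, and rounding the states leaves a number of letters polynomial in the blocklength. For several senders, a letter acts as a function of the other senders' letters, and these functions need not admit any such rounding.

This has an operational effect. In the usual construction, a sender transmits a random seed and a short tag computed from the seed and the message. The identification rate is the rate of the seed. Suppose now that the letters of one sender can store arbitrary tables, and the letters of another can select the entry that appears at the output. Then the first sender can make its tag depend on the second sender's seed without ever learning it. For example, if the output is a qubit rotated through the product of two real inputs, the transmission region is the triangle $r_1+r_2\le1$, but the identification region is the whole unit square. Pooling the senders' randomness is known to be possible with feedback \cite{AV}. Here there is no feedback and the senders share nothing.

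Our main results say that table lookup is the only source of gain, for vanishing errors and senders who all affect the output, in two settings. Theorem~\ref{mainA} covers any number of senders when the channel has finitely many output states. Theorem~\ref{mainB} covers two senders with arbitrary output states. The ability to store tables is measured by Vapnik--Chervonenkis (VC) dimension and its variants, much as in one-way communication complexity \cite{KNR}. For three or more senders and infinitely many output states we prove the inner bound, but not a matching converse.

Section 2 recalls message transmission. Section 3 defines the dimensions and bounds the number of essentially different letters of a sender. Section 4 states the main theorems and gives examples. The achievability proof in Section 5 adds the lookup to the seed-and-tag construction of Ahlswede and Dueck \cite{AD2}. The converse in Section 6 is a resolvability argument in the tradition of \cite{HV,St,AW}, and gives a multi-letter bound with slightly dependent inputs. Section 7 removes the dependence, with estimates that do not involve the alphabets, and completes the proofs.

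\section{Review of Message Transmission}

Throughout, $\log$ and $\exp$ are to base $2$, $[N]=\{1,\dots,N\}$, and probability distributions have finite support. The states on a Hilbert space $\mathcal H$ of dimension $d<\infty$ are denoted by $\mathcal S(\mathcal H)$. The trace and Hilbert--Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$. For a set $T$ of senders we put $r(T)=\sum_{l\in T}r_l$ and $N_T=\prod_{l\in T}N_l$.

\begin{definition}[Channel]
Let $K\ge2$ and let $\X_1,\dots,\X_K$ be arbitrary sets. A \emph{channel} is a map
\[
W:\X_1\times\dots\times\X_K\to\mathcal S(\mathcal H)
\]
that depends on each of its arguments. It is used memorylessly: words $x_l\in\X_l^n$ produce
\[
W^n(x_1,\dots,x_K)=\bigotimes_{t=1}^nW(x_{1,t},\dots,x_{K,t}).
\]
It has \emph{finite range} if it takes finitely many values. The output system is called $Z$.
\end{definition}

A sender on whom $W$ does not depend cannot convey even two messages and can be deleted.

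\begin{definition}[Transmission capacity region]
A transmission code of length $n$ has $N_l$ codewords in $\X_l^n$ for each $l$, and a decoding POVM indexed by $\prod_l[N_l]$. The region $C(W)$ consists of the $r\in[0,\infty)^K$ such that, for all $\delta,\lambda>0$ and all large $n$, some code has average error at most $\lambda$ and $\log N_l\ge n(r_l-\delta)$ for every $l$.
\end{definition}

A code with average error at most $1/2$ satisfies
\begin{equation}\label{dimbound}
N_{[K]}\le 2d^n .
\end{equation}
Hence $C(W)$ is compact, and the sum capacity $C_\Sigma=\max_{r\in C(W)}r([K])$ is at most $\log d$.

\begin{theorem}[Winter \cite{Wi}]\label{winter}
$C(W)$ is the closure of the set of $r\ge0$ for which there are a variable $Q$ and inputs $X_1,\dots,X_K$, independent given $Q$, with
\[
r(T)\le I(X_T;Z|X_{T^c},Q)\qquad\text{for all }T\subseteq[K].
\]
\end{theorem}

The theorem is stated in \cite{Wi} for finite alphabets. It carries over because each code and each distribution uses finitely many letters, and the Fano bound in the converse does not involve their number. Since $W$ depends on every argument, $C(W)$ contains a point with all coordinates positive.

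\section{Shattering and the Number of Distinct Letters}

Fix any Hilbert--Schmidt orthonormal basis $B_1,\dots,B_{d^2}$ of the Hermitian operators on $\mathcal H$, and put
\[
\varphi_j=\tr\bigl(B_j\sqrt W\bigr):\X_1\times\dots\times\X_K\to[-1,1].
\]
When sender $k$ is singled out, we write an input as $(x,a)$, with $x\in\X_k$ and $a\in\prod_{l\ne k}\X_l$.

\begin{definition}[Shattering]
Let $T\subseteq[K]\setminus\{k\}$. A \emph{$T$-box of side $m$} is a set $A=\prod_{l\ne k}A_l$, where $A_l\subseteq\X_l$ has $m$ elements for $l\in T$ and one element otherwise. Sender $k$ \emph{$\eps$-shatters} $A$ if there are an index $j$ and levels $s:A\to\mathbb R$ such that, for every $b:A\to\{\pm1\}$, some $x\in\X_k$ satisfies
\[
b(a)\bigl(\varphi_j(x,a)-s(a)\bigr)\ge\eps\qquad\text{for all }a\in A.
\]
Let $v_{k,T}(\eps)\in\{0,1,\dots,\infty\}$ be the supremum of the sides of the $T$-boxes that $k$ $\eps$-shatters.
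\end{definition}

The function $v_{k,T}$ is nonincreasing. For $K=2$ we write $v_1=v_{1,\{2\}}$ and $v_2=v_{2,\{1\}}$. These are fat-shattering dimensions in the usual sense \cite{ABCH}.

\begin{definition}[Reading]
A function $v$ is \emph{fast} if $\eps^2\log(1+v(\eps))\to\infty$ as $\eps\to0$. Sender $k$ \emph{reads} $T$ if $v_{k,T}$ is fast. We let $\Gamma_k(W)$ be the family of sets that $k$ reads, and put $\Gamma(W)=(\Gamma_k(W))_{k\in[K]}$.
\end{definition}

Each $\Gamma_k(W)$ is closed under taking subsets. It contains $\emptyset$, because an $\emptyset$-box has every side and $W$ depends on its $k$th argument.

\begin{notation}
Given lists $(a_l^i)_{i\in[N_l]}$, possibly with repetitions, a \emph{cell} is a tuple $i\in\prod_l[N_l]$, and $a^i=(a_l^{i_l})_l$. For lists of letters of the senders $l\ne k$, the \emph{table} of $x\in\X_k$ is the map $i\mapsto W(x,a^i)$.
\end{notation}

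We use the higher-arity Sauer--Shelah lemma of Chernikov, Palac\'in and Takeuchi \cite[Proposition 3.9]{CPT}. For all $p,D\ge1$ there are $C,\gamma>0$ with the following property. If a family of subsets of $[m]^p$ shatters no product of $p$ sets of size $D$, then it has at most $\exp(Cm^{p-\gamma})$ members.

\begin{lemma}\label{patterns}
Let $W$ have finite range and let $T\ne\emptyset$. Let $\pi(m)$ be the largest number of tables of sender $k$ on lists of length $m$ for $l\in T$ and length one otherwise. If $k$ reads $T$, then $\pi(m)\ge\exp(m^{|T|})$ for all $m$. Otherwise
\[
\pi(m)\le\exp\bigl(C_0m^{|T|-\gamma}\bigr),
\]
where $C_0,\gamma>0$ depend only on $W$.
\end{lemma}

\begin{proof}
A fast function is unbounded, which gives the first claim. For the second, take all pairs $(j,\theta)$ in which $\theta$ is the midpoint of two consecutive values of $\varphi_j$. There are finitely many, and the signs of the functions $\varphi_j-\theta$ determine $W$. Moreover, $|\varphi_j-\theta|\ge\eps_0$ for some $\eps_0>0$. If $k$ does not read $T$, then $D=v_{k,T}(\eps_0)+1$ is finite. For each pair, the sets $\{i:\varphi_j(x,a^i)>\theta\}$, $x\in\X_k$, shatter no product of sets of size $D$. Indeed, such a product could not involve repeated letters, and would give an $\eps_0$-shattered box. Apply the cited bound to each pair and multiply.
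\end{proof}

So for finite range, $k$ reads $T$ exactly when it shatters arbitrarily large $T$-boxes. The converse will use the following consequence of not reading.

\begin{definition}[Admissible system]\label{adm}
A \emph{system} is a tuple $\Gamma=(\Gamma_k)_{k\in[K]}$, where $\Gamma_k$ is a nonempty family of subsets of $[K]\setminus\{k\}$. It is \emph{admissible} for $W$ if, for every $\delta>0$, there are a constant $L\ge1$ and infinitely many $n$ with the following property. For every $k$ and all lists in $\X_l$, $l\neq k$, of lengths $N_l\le2^{n^2}$, the alphabet $\X_k$ has a partition into at most
\[
\exp\Bigl(2^{\delta n}\max_{T\in\Gamma_k}N_T\Bigr)
\]
classes, such that any two letters $x,x'$ of one class satisfy
\begin{equation}\label{close}
\bigl\|\sqrt{W(x,a^i)}-\sqrt{W(x',a^i)}\bigr\|_2^2\le L/n
\end{equation}
for all but a fraction $n^{-2}$ of the cells $i$.
\end{definition}

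The next lemma is a packing lemma of the kind proved by Chernikov and Towsner \cite{CT}; see also \cite{CM}. We need bounds polynomial in the accuracy, so we include a proof. Its leave-one-out step is in the spirit of Haussler \cite{Ha}.

\begin{lemma}\label{admA}
If $W$ has finite range, then $\Gamma(W)$ is admissible.
\end{lemma}

\begin{proof}
Fix $k$ and the lists, and put $J=[K]\setminus\{k\}$ and $\eta=n^{-2}$. The distance between two tables is the fraction of cells where they differ. Let $\mathcal F$ be a maximal set of tables with pairwise distances greater than $\eta/2$. Assigning each letter to a nearest member of $\mathcal F$ gives classes of diameter at most $\eta$. It therefore suffices to show that
\begin{equation}\label{packing}
\log|\mathcal F|\le n^{O(1)}\max_{T\in\Gamma_k(W)}N_T ,
\end{equation}
with constants depending only on $W$.

Let $F$ be uniform on $\mathcal F$. Choose integers $1=m_0<m_1<\dots<m_{|J|}=m$ such that
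\[
m_s^K\,C_0\,m_{s+1}^{-\gamma}\le\eta/(8K)\qquad(0\le s<|J|).
\]
This is possible with $m=n^{O(1)}$. For $l\in J$ and $0\le p<m$, let $\xi_l^p$ be uniform on $[N_l]$, all independent of each other and of $F$. Write $\Xi$ for their collection. For $\alpha\in\{0,\dots,m-1\}^J$ put
\[
G_\alpha=F\bigl((\xi_l^{\alpha_l})_{l\in J}\bigr),\qquad T(\alpha)=\{l:\alpha_l=0\},
\]
and define
\[
\mathcal A_s=\bigl\{\alpha\in\{0,\dots,m_s-1\}^J:\ T(\alpha)\in\Gamma_k(W)\ \text{ or }\ |T(\alpha)|\le|J|-s\bigr\}.
\]

Let $s<|J|$ and $\alpha\in\mathcal A_s$, and write $T=T(\alpha)$. If $k$ reads $T$, then $\alpha\in\mathcal A_{s+1}$. Otherwise let $\mathcal B$ consist of the $\beta\in\{0,\dots,m_{s+1}-1\}^J$ that agree with $\alpha$ outside $T$. Every $\beta\in\mathcal B\setminus\{\alpha\}$ has $T(\beta)\subsetneq T$, and so lies in $\mathcal A_{s+1}$. By the chain rule and Lemma~\ref{patterns},
\[
\sum_{\beta\in\mathcal B}H(G_\beta\,|\,G_{\mathcal B\setminus\{\beta\}},\Xi)\le H(G_{\mathcal B}\,|\,\Xi)\le C_0m_{s+1}^{|T|-\gamma}.
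\]
The $m_{s+1}^{|T|}$ summands are equal, because the samples of each sender in $T$ are exchangeable. In both cases, therefore, $H(G_\alpha|G_{\mathcal A_{s+1}},\Xi)\le C_0m_{s+1}^{-\gamma}$. Summing over $\alpha$ gives $H(G_{\mathcal A_s}|G_{\mathcal A_{s+1}},\Xi)\le\eta/(8K)$. Since $\mathcal A_0=\{0\}$, summing over $s$ gives
\[
H\bigl(F(\xi^0)\,|\,G_{\mathcal A_{|J|}},\Xi\bigr)\le\eta/8,\qquad\text{where }\xi^0=(\xi_l^0)_{l\in J}.
\]
Every $\alpha\in\mathcal A_{|J|}$ has $T(\alpha)\in\Gamma_k(W)$.

Let $\Xi'$ consist of the $\xi_l^p$ with $p\ge1$. For each $T\in\Gamma_k(W)$ and each $\alpha\in[m-1]^{J\setminus T}$, record $F$ on the $N_T$ cells $i$ with $i_l=\xi_l^{\alpha_l}$ for all $l\in J\setminus T$. Call the whole record $Y$. It is a function of $(F,\Xi')$, and has at most $(2m)^K\max_{T\in\Gamma_k(W)}N_T$ entries from the range of $W$. Together with $\Xi$ it determines $G_{\mathcal A_{|J|}}$. Thus $H(F(\xi^0)|Y,\Xi',\xi^0)\le\eta/8$.

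Let $\hat F(i)$ be a most likely value of $F(i)$ given $(Y,\Xi')$. The error probability of a most likely guess is at most the conditional entropy, and $\xi^0$ is independent of $(F,\Xi')$. So the expected distance from $\hat F$ to $F$ is at most $\eta/8$, and with probability at least $1/2$ the distance is at most $\eta/4$. For each value of $(Y,\Xi')$, at most one member of $\mathcal F$ is that close to $\hat F$. Hence $|\mathcal F|/2$ is at most the number of possible values of $Y$, which proves \eqref{packing}.
\end{proof}

For $K=2$ and $S\subseteq\{1,2\}$, let $\Gamma^S$ be the system with $\Gamma^S_k=\{\emptyset,\{3-k\}\}$ for $k\in S$, and $\Gamma^S_k=\{\emptyset\}$ otherwise.

\begin{lemma}\label{admB}
Let $K=2$. If $v=\max_{k\notin S}v_k$ is not fast, then $\Gamma^S$ is admissible. An empty maximum is read as $0$.
\end{lemma}

\begin{proof}
We use the covering bound of Alon, Ben-David, Cesa-Bianchi and Haussler \cite{ABCH}; see also \cite[Theorem 12.8]{AB}. There is an absolute constant $C_1$ with the following property. For $0<\eps<1$, a class of functions $[N]\to[-1,1]$ that $\eps$-shatters no set of more than $D$ points can be partitioned into at most $\exp(C_1(1+D)\log^2(2N/\eps))$ parts of diameter at most $C_1\eps$ in the maximum norm.

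Since $v$ is not fast, there are $b>0$ and arbitrarily small $\eps$ with $\log(1+v(\eps))\le b/\eps^2$. For such an $\eps$ put $n=\lceil2b/(\delta\eps^2)\rceil$. When $\eps$ is small,
\[
1+v(\eps)\le2^{\delta n/2},\qquad \frac{2b}{\delta n}\le\eps^2\le\frac{4b}{\delta n}.
\]
Consider a list of length $N\le2^{n^2}$. For $k\notin S$, apply the covering bound to each $\varphi_j$ and take the common refinement. It has $\exp(O(n^42^{\delta n/2}))$ classes, and \eqref{close} holds in every cell with $L=\max\{1,4bd^2C_1^2/\delta\}$.

For $k\in S$, cut the Hilbert--Schmidt unit ball into $n^{O(1)}$ pieces of diameter at most $n^{-1/2}$. Classify $x$ by the pieces containing $\sqrt{W(x,a^i)}$, $i\in[N]$. This gives $\exp(O(N\log n))$ classes. For large $n$, both counts are within the bound of Definition~\ref{adm}.
\end{proof}

\section{Message Identification}

The following definitions are those of \cite{BD}, written for $K$ senders.

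\begin{definition}[ID-code]
An $(n,M_1,\dots,M_K)$-ID-code consists of distributions $P_{k,u_k}$ on $\X_k^n$, for $u_k\in[M_k]$, and operators $0\le\Lambda_u\le\one$ on $\mathcal H^{\otimes n}$, for $u=(u_1,\dots,u_K)$. Let $\rho_u$ be the average of $W^n$ under $P_u=\prod_kP_{k,u_k}$. The code has \emph{errors at most $\lambda$} if
\[
\tr(\Lambda_u\rho_u)\ge1-\lambda,\qquad\tr(\Lambda_u\rho_{u'})\le\lambda\qquad\text{for all }u\ne u'.
\]
It is \emph{simultaneous} if there are a finite POVM $(E_{z_1,\dots,z_K})$ and sets $A_{k,u_k}$ such that each $\Lambda_u$ is the sum of the $E_z$ over $z\in\prod_kA_{k,u_k}$.
\end{definition}

\begin{definition}[ID capacity regions]
The region $\cid(W)$ consists of the $R\in[0,\infty)^K$ such that, for all $\delta,\lambda>0$ and all large $n$, some ID-code has errors at most $\lambda$ and $\log\log M_k\ge n(R_k-\delta)$ for every $k$. Allowing only simultaneous codes defines $\csim(W)\subseteq\cid(W)$.
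\end{definition}

\begin{remark}
For measurable $W$, allowing general probability measures as encoders gives the same regions. Replacing each encoder by the empirical distribution of a large sample changes the finitely many states $\rho_u$ by arbitrarily little.
\end{remark}

For a system $\Gamma$ define
\[
\reg(\Gamma)=\bigcup_{r\in C(W)}\Bigl\{R\ge0:\ R_k\le r_k+\max_{T\in\Gamma_k}r(T)\ \text{ for all }k\Bigr\}.
\]

\begin{theorem}\label{mainA}
For every channel $W$ of finite range, with any number of senders,
\[
\csim(W)=\cid(W)=\reg(\Gamma(W)).
\]
\end{theorem}

For $K=2$ we have $\reg(\Gamma^\emptyset)=C(W)$ and $\reg(\Gamma^{\{1,2\}})=[0,C_\Sigma]^2$. Put $\reg_k=\reg(\Gamma^{\{k\}})$. Thus $\reg_1$ is given by $R_1\le r_1+r_2$ and $R_2\le r_2$ with $r\in C(W)$, and $\reg_2$ is its counterpart for the second sender.

\begin{theorem}\label{mainB}
For every channel $W$ with two senders,
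\[
\csim(W)=\cid(W)=
\begin{cases}
[0,C_\Sigma]^2&\text{if $v_1$ and $v_2$ are fast},\\
\reg_1&\text{if $v_1$ is fast and $v_2$ is not},\\
\reg_2&\text{if $v_2$ is fast and $v_1$ is not},\\
\reg_1\cap\reg_2&\text{if neither is fast but $\max(v_1,v_2)$ is},\\
C(W)&\text{if $\max(v_1,v_2)$ is not fast}.
\end{cases}
\]
\end{theorem}

The fourth case allows the direction of the lookup to change with the blocklength. The proofs of both theorems are completed in Section 7.

\begin{corollary}\label{cor}
Let $W$ have finite range.
\begin{enumerate}
\item[(i)] $\cid(W)=C(W)$ if and only if no sender reads a nonempty set.
\item[(ii)] Let $K=2$. If the relation $W(x,y)=\sigma$ has finite VC dimension for every state $\sigma$, then $\cid(W)=C(W)$. Otherwise $\cid(W)=[0,C_\Sigma]^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) If no sender reads a nonempty set, then $\reg(\Gamma(W))=C(W)$. Suppose that $k$ reads a set containing $l$. Take $r\in C(W)$ with $r_l>0$ and with $r_k$ maximal given the other coordinates. Adding $r_l$ to the $k$th coordinate gives a point of $\reg(\Gamma(W))\setminus C(W)$.

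(ii) Finiteness of the VC dimension of a relation is symmetric in its two arguments \cite{As}. If all the dimensions are finite, the Sauer--Shelah lemma bounds $\pi(m)$ by a polynomial for both senders. If one is infinite, then $\pi(m)\ge2^m$ for both. Now apply Lemma~\ref{patterns} and Theorem~\ref{mainA}.
\end{proof}

In the next two examples, $\psi(\theta)$ is the projector onto $\cos\theta\,|0\rangle+\sin\theta\,|1\rangle$. The $B_j$ are the identity and the Pauli matrices, divided by $\sqrt2$.

\begin{example}[From the triangle to the square]
Let $W(x,y)=\psi(xy)$ for $x,y\in\mathbb R$. Each sender can produce two orthogonal states while the other is fixed, so $C(W)=\{r\ge0:r_1+r_2\le1\}$. One coordinate is $\varphi=\cos(2xy)/\sqrt2$. For $\beta\in\{0,1\}^m$ take
\[
x=\frac\pi2\sum_{a=1}^m\beta_a8^{-a},\qquad y_a=8^a.
\]
Modulo $2\pi$, the angle $2xy_a$ lies in $[\pi\beta_a,\pi\beta_a+\pi/7]$, so $(-1)^{\beta_a}\varphi(x,y_a)\ge1/2$. Hence $v_1(1/2)=\infty$, and by symmetry $v_2(1/2)=\infty$. Therefore $\csim(W)=[0,1]^2$.
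\end{example}

\begin{example}[A threshold for continuous channels on compact alphabets]
Let $\X_1=\{\pm1\}^{\mathbb N}$ and $\X_2=\mathbb N\cup\{\infty\}$, where $\mathbb N=\{1,2,\dots\}$. For $\beta>0$ put
\[
a_y=\tfrac12\bigl(\log(y+1)\bigr)^{-\beta},\qquad W(x,y)=\psi(x_ya_y),\qquad W(x,\infty)=\psi(0).
\]
Both alphabets are compact and $W$ is continuous. The only coordinate that depends on $x$ is $x_y\sin(2a_y)/\sqrt2$. So $v_1(\eps)=|\{y:\sin(2a_y)\ge\sqrt2\eps\}|$, and $\log(1+v_1(\eps))=\Theta(\eps^{-1/\beta})$.

If $2a_y<\eps$, then $\|W(x,y)-\psi(0)\|_2<\eps$ for all $x$. Among the $2^m$ letters with which sender 2 $\eps$-shatters $m$ points, at most one is of this kind or equal to $\infty$. This gives $v_2(\eps)\le\eps^{-1/\beta}$.

Thus $\csim(W)=C(W)$ for $\beta\ge1/2$. For $\beta<1/2$ we get $\csim(W)=\reg_1$, which is strictly larger by the argument for Corollary~\ref{cor}(i).
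\end{example}

\begin{example}[Every arity matters]
Fix $2\le s\le K$. A letter of sender $k$ consists of a bit $b_k$, an index $y_k\in\mathbb N$, and a finitely supported function $f_{k,T}:\mathbb N^T\to\{0,1\}$ for each set $T$ of $s-1$ other senders. The output is the classical string
\[
(b_1,\dots,b_K,g),\qquad g=\sum_{k,T}f_{k,T}(y_T)\bmod2 .
\]
Any one sender can control $g$ while all send their bits. By Theorem~\ref{winter} and time sharing, $C(W)=\{r\ge0:r(T)\le|T|+1\text{ for all }T\}$, whatever the value of $s$.

Sender $k$ reads every set of $s-1$ other senders. On a $T$-box of side $m$ with $|T|=s$, the bit $g$ is a function not depending on $k$'s letter, plus $s$ functions that each omit one coordinate of $T$. So $\pi(m)\le2\exp(sm^{s-1})$, and $k$ does not read $T$. Theorem~\ref{mainA}, with $r=(2,1,\dots,1)$, gives
\[
\csim(W)=\cid(W)=[0,s+1]^K.
\]
\end{example}

\section{Proof of Achievability}

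The receiver performs the lookups by state estimation. We need an estimate with no logarithmic loss in the accuracy.

\begin{lemma}[Pelecanos, Spilecki and Wright \cite{PSW}]\label{tomo}
For every $d$ and $\beta>0$ there is $C_2$ with the following property. For $0<\eps<1$, a measurement on at least $C_2/\eps^2$ copies of an unknown $\rho\in\mathcal S(\mathcal H)$ yields a state $\hat\rho$ such that $\|\sqrt{\hat\rho}-\sqrt\rho\|_2<\eps$ with probability at least $1-\beta$.
\end{lemma}

In \cite{PSW} it is shown that $O(d^2/\eps^2)$ copies suffice for Bures distance $\eps$. The confidence is raised by repeating the measurement and choosing an estimate close to a majority of the estimates. The form above follows because $\tr\sqrt\rho\sqrt\sigma\ge\|\sqrt\rho\sqrt\sigma\|_1^2$, so that $\|\sqrt\rho-\sqrt\sigma\|_2$ is at most $\sqrt2$ times the Bures distance.

\begin{lemma}[Lookup lemma]\label{lookup}
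Let $r\in C(W)$ and $\delta,\lambda\in(0,1)$. There is $L$ such that the following holds for all large $n$. If sets $T_k\subseteq[K]\setminus\{k\}$ satisfy
\[
v_{k,T_k}\bigl(\sqrt{L/n}\bigr)\ge d^n\qquad\text{for all }k,
\]
then there is a simultaneous ID-code of length $n$ with errors at most $\lambda$ and
\[
\log\log M_k\ge n\bigl(r_k+r(T_k)-\delta\bigr)\qquad\text{for all }k.
\]
\end{lemma}

\begin{proof}
Put
\[
q=\lceil4/\lambda\rceil,\quad\alpha=\frac{\delta}{K+\log d},\quad\ell=\Bigl\lfloor\frac{\alpha n}{Kq}\Bigr\rfloor,\quad n'=n-Kq\ell .
\]
Take $C_2$ from Lemma~\ref{tomo} for $\beta=\lambda/(4Kq)$, and set $L=2C_2Kq/\alpha$ and $\eps=\sqrt{L/n}$. For large $n$ we have $\ell\ge C_2/\eps^2$, and there is a transmission code of length $n'$ with average error at most $\lambda/4$ and $\log N_l\ge n'(r_l-\alpha)$. By \eqref{dimbound}, each $N_l$ is at most $d^n$.

\emph{Messages.} Fix $k$, and write $S_k=T_k\cup\{k\}$ and $N=N_{S_k}$. Consider the maps $\prod_{l\in S_k}[N_l]\to\{\pm1\}^q$. The fraction of them that agree with a given map on more than $\lambda N/2$ arguments is at most $2^N2^{-q\lambda N/2}\le2^{-N}$. A greedy choice thus gives $M_k=2^N$ maps $g_{k,u_k}$, any two of which agree on at most a fraction $\lambda/2$ of the arguments. The rate is as claimed, since
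\[
\log N\ge n'\bigl(r(S_k)-K\alpha\bigr)\ge n\bigl(r(S_k)-\delta\bigr).
\]

\emph{Encoding.} Each sender $l$ draws a uniform seed $w_l\in[N_l]$ and sends its codeword in the first $n'$ channel uses. The remaining uses are divided into slots $(k,p)\in[K]\times[q]$ of length $\ell$.

For each $k$, fix an $\eps$-shattered $T_k$-box of side $d^n$, with coordinate $j_k$ and levels $s_k$, and number the letters of each factor. In slot $(k,p)$, each sender $l\in T_k$ repeats letter number $w_l$ of its factor. Each sender outside $S_k$ repeats the single letter of its factor. Together they select a point $a_k(w_{T_k})$ of the box. Sender $k$ repeats a letter $x$ such that
\[
g_{k,u_k}(w_k,w')_p\,\Bigl(\varphi_{j_k}\bigl(x,a_k(w')\bigr)-s_k\bigl(a_k(w')\bigr)\Bigr)\ge\eps\qquad\text{for all }w'\in\prod_{l\in T_k}[N_l].
\]
Such a letter exists by shattering, and it depends only on $u_k$, $w_k$ and $p$.

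\emph{Measurement.} The receiver decodes an estimate $\hat w$ of the seeds. In slot $(k,p)$ it obtains $\hat\rho$ from Lemma~\ref{tomo}, and records the sign $\hat g_{k,p}$ of
\[
\tr\bigl(B_{j_k}\sqrt{\hat\rho}\bigr)-s_k\bigl(a_k(\hat w_{T_k})\bigr),
\]
counting zero as positive. It accepts a candidate $u'$ if $\hat g_k=g_{k,u'_k}(\hat w_{S_k})$ for every $k$. The measurement does not depend on $u'$, and the outcomes $z_k=(\hat w,\hat g_k)$ show that the code is simultaneous.

\emph{Errors.} With probability at least $1-\lambda/2$, the seeds are decoded correctly and all $Kq$ state estimates are accurate. In that event $\hat g_k=g_{k,u_k}(w_{S_k})$ for every $k$, so the true message is accepted. A candidate with $u'_k\ne u_k$ is then accepted only if $g_{k,u_k}$ and $g_{k,u'_k}$ agree at $w_{S_k}$. This agreement has probability at most $\lambda/2$, and the union bound completes the proof.
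\end{proof}

\begin{theorem}\label{ach}
Every channel satisfies $\reg(\Gamma(W))\subseteq\csim(W)$. If $K=2$ and $\max(v_1,v_2)$ is fast, then also $\reg_1\cap\reg_2\subseteq\csim(W)$.
\end{theorem}

\begin{proof}
If $v$ is fast, then for every $L$ we have $v(\sqrt{L/n})\ge d^n$ for all large $n$. The first claim follows from Lemma~\ref{lookup}, with $T_k\in\Gamma_k(W)$ maximizing $r(T_k)$.

For the second, let $r$ and $r'$ witness $R\in\reg_1$ and $R\in\reg_2$, and take the larger of their two constants $L$. For each large $n$, one of $v_1,v_2$ is at least $d^n$ at $\sqrt{L/n}$. In the first case apply the lemma to $r$ with $(T_1,T_2)=(\{2\},\emptyset)$. In the second apply it to $r'$ with $(T_1,T_2)=(\emptyset,\{1\})$.
\end{proof}

\section{Proof of Converse}

We approximate a constant fraction of each output state $\rho_u$ by an average over lists of input words. We then count the lists of one sender, up to the classes of Definition~\ref{adm}. The lengths of the lists are governed by the following region.

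\begin{definition}
For $0<c\le1$, let $C_{n,c}(W)$ be the set of vectors $r$ of the form
\begin{equation}\label{rates}
r_l=\frac1nI(X_l;Z|X_{<l})_\mu,\qquad\mu=P(\,\cdot\,|E).
\end{equation}
Here $P=P_1\times\dots\times P_K$ is a distribution on $\prod_l\X_l^n$, the event $E$ has $P(E)\ge c$, and $Z$ is the output of $W^n$.
\end{definition}

We begin with a Poincar\'e inequality for product states, of the kind found in \cite{DMRS}.

\begin{lemma}\label{variance}
Let $\omega=\omega_1\otimes\dots\otimes\omega_n$ be a state and let $G$ be Hermitian. Suppose that, for every $t$, $G$ is within $b$ in operator norm of an operator acting trivially on system $t$. Then the variance of $G$ in $\omega$ is at most $4nb^2$.
\end{lemma}

\begin{proof}
The maps $\mathcal E_t(A)=\one_t\otimes\tr_t(\omega_tA)$ are commuting idempotent contractions, and $\mathcal E_t$ fixes operators that act trivially on system $t$. Hence the Hermitian operators $\Delta_t=\mathcal E_{t+1}\cdots\mathcal E_n(G-\mathcal E_tG)$ have norm at most $2b$. They sum to $G-\tr(\omega G)\one$. For $s<t$, the operator $\Delta_s$ acts trivially on system $t$, and $\mathcal E_t\Delta_t=0$. So $\tr(\omega\Delta_s\Delta_t)=0$, and the variance equals $\sum_t\tr(\omega\Delta_t^2)$.
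\end{proof}

\begin{lemma}[Partial resolvability]\label{resolve}
For $\delta\in(0,1)$ there are $c>0$, $n_0$ and a sequence $\theta_n\to0$, depending only on $\delta,K,d$, with the following property. Every distribution $P=P_1\times\dots\times P_K$ on $\prod_l\X_l^n$, $n\ge n_0$, has an event $E$ with $P(E)\ge c$ for which the following holds. Let $r$ be given by \eqref{rates}, let $N_l\ge2^{n(r_l+6\delta)}$, and draw independent words $x_l^1,\dots,x_l^{N_l}$ from each $P_l$. Then the operators
\[
\tau=\sum_{x\in E}P(x)W^n(x),\qquad\hat\tau=\frac1{N_{[K]}}\sum_{i:\,x^i\in E}W^n(x^i)
\]
satisfy $\E\|\hat\tau-\tau\|_1\le\theta_n$.
\end{lemma}

\begin{proof}
Put $\tilde W=(1-\frac1{2n})W+\frac1{2nd}\one$, so that $\tilde W^n\ge W^n/2$. For $0\le l\le K$ define
\[
\sigma_l(x_{\le l})=\E_P\,\tilde W^n(x_{\le l},X_{>l}),\qquad G_l=-\log\sigma_l\ge0,\qquad h_l(x)=\tr\bigl(W^n(x)G_l(x_{\le l})\bigr).
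\]

\emph{Choice of the event.} For an event $E$ of positive probability, let $\mu=P(\cdot|E)$ and
\[
\tau_l(x_{\le l})=\E_P\bigl[1_E(x_{\le l},X_{>l})\,W^n(x_{\le l},X_{>l})\bigr]\le2\sigma_l(x_{\le l}).
\]
Under $\mu$, the output state given $x_{\le l}$ is $\tau_l/p$, where $p=P(E|x_{\le l})$. Its relative entropy with respect to $\sigma_l$ lies between $0$ and $\log(2/p)$. Since $\E_\mu[1/p]\le1/P(E)$, Jensen's inequality gives
\begin{equation}\label{cross}
0\le\E_\mu h_l-H(Z|X_{\le l})_\mu\le\log\frac2{P(E)}.
\end{equation}
Taking $E$ to be the whole space shows that $\E_Ph_l\le2n\log d$. So, with probability at least $1/2$, all the $h_l/n$ are at most $A=4(K+1)\log d$. By the pigeonhole principle there are multiples $a_0,\dots,a_K$ of $\delta$ such that
\[
E=\{x:\ a_l\le h_l(x)/n<a_l+\delta\ \text{ for all }l\}
\]
has probability at least $c=\frac12(1+A/\delta)^{-K-1}$. Fix this $E$. For $n\ge\delta^{-1}\log(2/c)$, inequality \eqref{cross} places $H(Z|X_{\le l})_\mu/n$ within $\delta$ of $a_l$. Hence
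\begin{equation}\label{ra}
a_{l-1}-a_l\le r_l+2\delta .
\end{equation}

\emph{Concentration.} The state $\sigma_l$ is a mixture of product states whose factors lie between $\one/(2nd)$ and $\one$. Thus, for every $t$,
\[
(2nd)^{-1}\,\one_t\otimes\tr_t\sigma_l\le\sigma_l\le\one_t\otimes\tr_t\sigma_l .
\]
The logarithm is operator monotone, so Lemma~\ref{variance} applies to $G_l$ with $b=\log(2nd)$. Let $\Pi_l=\Pi_l(x_{\le l})$ be the spectral projector of $G_l$ for the interval $[n(a_l-\delta),n(a_l+2\delta)]$. For $x\in E$, Chebyshev's inequality gives
\[
\tr\bigl(W^n(x)(\one-\Pi_l)\bigr)\le\kappa_n:=\frac{4\log^2(2nd)}{\delta^2n}.
\]
Averaging over $X_{>l}$, both $\tr(\tau_l(\one-\Pi_l))$ and $\tr(\tau_l(\one-\Pi_{l-1}))$ are at most $\kappa_n$. The definition of the projectors also gives
\[
\tr\Pi_{l-1}\le2^{n(a_{l-1}+2\delta)},\qquad\Pi_l\tau_l\Pi_l\le2^{1-n(a_l-\delta)}\one .
\]

\emph{Sampling.} Fix $l\ge1$ and $x_{<l}$, and put $\tau_l'=\Pi_{l-1}\Pi_l\tau_l\Pi_l\Pi_{l-1}$. Two uses of the gentle measurement inequality give $\|\tau_l-\tau'_l\|_1\le4\sqrt{\kappa_n}$. Moreover $\|\tau'_l\|_2^2\le2^{1-n(a_l-\delta)}$, and $\tau'_l$ is supported on $\Pi_{l-1}$, which does not depend on $x_l$. By Cauchy--Schwarz, independence of the samples and \eqref{ra},
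\[
\E\Bigl\|\frac1{N_l}\sum_{i}\tau_l'(x_{<l},x_l^i)-\E_{P_l}\tau_l'(x_{<l},X_l)\Bigr\|_1
\le\Bigl(\frac{2^{1+n(a_{l-1}-a_l+3\delta)}}{N_l}\Bigr)^{1/2}\le2^{(1-\delta n)/2}.
\]
Since $\E_{P_l}\tau_l(x_{<l},X_l)=\tau_{l-1}(x_{<l})$, it follows that
\[
\E\Bigl\|\frac1{N_l}\sum_i\tau_l(x_{<l},x_l^i)-\tau_{l-1}(x_{<l})\Bigr\|_1\le8\sqrt{\kappa_n}+2^{(1-\delta n)/2}=:\theta_n/K.
\]
Let $\hat\tau_l$ be the average of $\tau_l$ over the cells of the first $l$ lists. The last bound gives $\E\|\hat\tau_l-\hat\tau_{l-1}\|_1\le\theta_n/K$. As $\hat\tau_0=\tau$ and $\hat\tau_K=\hat\tau$, the lemma follows.
\end{proof}

\begin{theorem}\label{conv}
Let $\Gamma$ be admissible for $W$, let $R\in\cid(W)$, and let $\delta\in(0,1)$. There is $c>0$ such that, for infinitely many $n$, some $r\in C_{n,c}(W)$ satisfies
\[
R_k\le r_k+\max_{T\in\Gamma_k}r(T)+(8K+3)\delta\qquad\text{for all }k.
\]
\end{theorem}

\begin{proof}
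Take $c$ from Lemma~\ref{resolve} and $L$ from Definition~\ref{adm}, and put $\lambda=c^2e^{-2L}/200$. Let $n$ be a sufficiently large blocklength among those given by Definition~\ref{adm}. Take an ID-code with errors at most $\lambda$ and $\log\log M_k\ge n(R_k-\delta)$.

For each message tuple $u$, Lemma~\ref{resolve} applied to $P_u$ gives an event $E_u$, a vector $r^u\in C_{n,c}(W)$ and an operator $\tau_u\le\rho_u$. Round the coordinates of $r^u$ up to multiples of $\delta$. There are at most $B=(2+\delta^{-1}\log d)^K$ results, so some result $\bar r$ is shared by a set $\mathcal U$ containing at least a fraction $1/B$ of the tuples. Let $r=r^u$ for one $u\in\mathcal U$, and put
\[
N_l=\bigl\lceil2^{n(\bar r_l+6\delta)}\bigr\rceil\le2^{n(r_l+8\delta)}\le2^{n^2}.
\]
We now fix $k$ and bound $M_k$.

\emph{Common lists.} Fix the messages of the other senders so that at least $M_k/B$ choices of $u_k$ give a tuple in $\mathcal U$. For each $l\ne k$, draw one list of $N_l$ words from $P_{l,u_l}$. For each of these choices of $u_k$, draw a list of $N_k$ words from $P_{k,u_k}$. This defines the operators $\hat\tau_u$ of Lemma~\ref{resolve}. Call $u$ \emph{good} if $\|\hat\tau_u-\tau_u\|_1\le\lambda$. Each $u$ is good with probability at least $1-\theta_n/\lambda\ge1/2$. So we can fix the lists so that at least $M_k/(2B)$ tuples are good.

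For a good $u$, let $x_u^i$ be its input in the cell $i\in\prod_{l=1}^K[N_l]$, and let $D_u=\{i:x_u^i\in E_u\}$. The density of $D_u$ among all cells is $\tr\hat\tau_u\ge c-\lambda\ge c/2$.

\emph{Signatures.} For each $t\in[n]$, the $t$th letters of the common lists determine a partition of $\X_k$ as in Definition~\ref{adm}. The \emph{signature} of $u$ records, for every $t$, the class of the $t$th letter of each word in the list of sender $k$. The number of signatures is at most
\begin{equation}\label{sign}
\exp\Bigl(nN_k\,2^{\delta n}\max_{T\in\Gamma_k}N_T\Bigr).
\end{equation}

Suppose that $u$ and $u'$ have the same signature. Outside a fraction $1/n$ of the cells, \eqref{close} then holds at all $n$ positions. In such a cell, the states $\omega=W^n(x_u^i)$ and $\omega'=W^n(x_{u'}^i)$ satisfy
\[
\|\sqrt\omega\sqrt{\omega'}\|_1\ge\tr\sqrt\omega\sqrt{\omega'}\ge\Bigl(1-\frac L{2n}\Bigr)^n\ge e^{-L}.
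\]
By the Fuchs--van de Graaf inequality,
\begin{equation}\label{test}
\tr\bigl((\one-\Lambda_u)\omega\bigr)+\tr(\Lambda_u\omega')\ge1-\tfrac12\|\omega-\omega'\|_1\ge\tfrac12e^{-2L}.
\end{equation}

\emph{Counting.} Suppose that $p=\lceil4/c\rceil$ good tuples share a signature. Let $V$ be the number of their sets $D_u$ that contain a uniformly random cell. Then $\E V\ge pc/2\ge2$, so
\[
\E[V(V-1)]\ge(\E V)^2/2\ge p^2c^2/8.
\]
Hence there are $u\ne u'$ among them for which $D_u\cap D_{u'}$ has density at least $c^2/8$. Summing \eqref{test} over the nonexceptional cells of this intersection gives
\[
\tr\bigl((\one-\Lambda_u)\hat\tau_u\bigr)+\tr(\Lambda_u\hat\tau_{u'})\ge\Bigl(\frac{c^2}8-\frac1n\Bigr)\frac{e^{-2L}}2>4\lambda .
\]
But $u$ and $u'$ are good, $\tau_u\le\rho_u$ and $\tau_{u'}\le\rho_{u'}$. So each term on the left is at most $2\lambda$, a contradiction.

Thus $M_k$ is at most $2Bp$ times the number in \eqref{sign}, and
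\[
n(R_k-\delta)\le\log\log M_k\le n\Bigl(r_k+\max_{T\in\Gamma_k}r(T)+(8K+1)\delta\Bigr)+O(\log n).
\]
The vector $r$ was chosen before $k$, so the theorem follows.
\end{proof}

\section{Equality of Capacity Regions}

It remains to compare $C_{n,c}(W)$ with $C(W)$. Conditioning on $E$ makes the senders dependent. For finite alphabets such dependence is usually removed by wringing, that is, by conditioning on a few input letters \cite{AC}. Here a single letter may reveal a whole codeword. We instead take conditionally independent copies of the words, as in entropy proofs of Sidorenko-type inequalities \cite{Sz}.

\begin{lemma}\label{single}
Let $c,\delta\in(0,1]$. For all large $n$, every $r\in C_{n,c}(W)$ satisfies
\[
\bigl(\max\{r_l-3\delta,0\}\bigr)_{l\in[K]}\in C(W).
\]
\end{lemma}

\begin{proof}
Let $P$ and $\mu$ be as in \eqref{rates}, and put $b=\log(1/c)$, so that $D(\mu\|P)\le b$. For $l\in T\subseteq[K]$, let $Y_l$ consist of the $X_j$ with $j>l$ and $j\notin T$. Then $I(X_l;Y_l|X_{<l})_\mu\le I(X_l;X_{[K]\setminus\{l\}})_\mu\le b$. Hence $nr_l\le I(X_l;Z|X_{<l},Y_l)_\mu+b$, and the chain rule gives
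\begin{equation}\label{chain}
n\,r(T)\le I(X_T;Z|X_{T^c})_\mu+Kb .
\end{equation}
By intersecting with small cubes, partition $\mathcal S(\mathcal H)$ into $B=B(d,\delta)$ convex pieces, on each of which the entropy varies by at most $\delta$. Fix a positive integer $m\ge\delta^{-1}\log B$.

\emph{An array of words.} Start with $(X_1,\dots,X_K)\sim\mu$. For $l=1,\dots,K$ in turn, replace $X_l$ by $m$ independent draws from its conditional distribution given all the other words then present. This produces an array $\mathbf X=(X_l^i)_{l\in[K],\,i\in\mathbb Z_m}$, with some distribution $\nu$.

Each step preserves the joint distribution of any one copy and the other words. Therefore every cell of the array has distribution $\mu$. By the chain rule, each step multiplies the relative entropy from the corresponding product of the $P_l$ by at most $m$. Therefore
\begin{equation}\label{array}
D\Bigl(\nu\,\Big\|\prod_lP_l^{\times m}\Bigr)\le m^Kb .
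\end{equation}

Let $Q=(t,\mathbf X)$, with $t$ uniform on $[n]$ and independent of $\mathbf X$. Given $Q$, let each sender $l$ independently pick one of its $m$ words uniformly, and send its $t$th letter $X_l'$ through $W$. Call the output $Z'$. Since every cell has distribution $\mu$,
\begin{equation}\label{noise}
H(Z|X_{[K]})_\mu=nH(Z'|X'_{[K]},Q).
\end{equation}

\emph{Output entropies.} Fix $T\ne\emptyset$ and a cell $i\in\mathbb Z_m^K$. For $s\in\mathbb Z_m$, add $s$ to the coordinates of $i$ in $T$. The resulting $m$ cells share the words $V$ of the senders outside $T$. Their remaining words $V_s$ occupy disjoint positions in the array. Send each of these cells through its own copy of $W^n$, with outputs $Z^s=Z_1^s\cdots Z_n^s$. Data processing for relative entropy and \eqref{array} give
\[
\sum_sH(Z^s|V)-H\bigl((Z^s)_s|V\bigr)\le\sum_sH(V_s|V)-H\bigl((V_s)_s|V\bigr)\le m^Kb .
\]
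Each $H(Z^s|V)$ equals $H(Z|X_{T^c})_\mu$. Dropping the conditioning in the joint entropy and using subadditivity, we obtain
\begin{equation}\label{lower}
mH(Z|X_{T^c})_\mu\le\sum_{t=1}^nH\bigl((Z_t^s)_s\bigr)+m^Kb .
\end{equation}

Let $\bar\omega_{t,i}$ be the mean over $s$ of the states of $Z_t^s$ given $\mathbf X$, and let $J$ be the piece that contains it. By subadditivity and concavity of the entropy,
\begin{align*}
H\bigl((Z_t^s)_s\bigr)&\le\log B+\sum_sH(Z_t^s|J)\\
&\le\log B+m\,\E H\bigl(\E[\bar\omega_{t,i}|J]\bigr)\\
&\le m\bigl(\E H(\bar\omega_{t,i})+2\delta\bigr).
\end{align*}
The last step uses the convexity of the pieces and the choice of $m$.

Insert this into \eqref{lower} and average over $i$. For fixed $i_{T^c}$, the average of $\bar\omega_{t,i}$ over $i_T$ is the state of $Z'$ given $Q$ and the letters that $i_{T^c}$ selects. Concavity therefore gives
\[
\frac1nH(Z|X_{T^c})_\mu\le H(Z'|X'_{T^c},Q)+2\delta+\frac{m^Kb}{n}.
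\]
Combine this with \eqref{chain} and \eqref{noise}. For $n\ge(m^K+K)b/\delta$ and every $T$,
\[
r(T)\le I(X'_T;Z'|X'_{T^c},Q)+3\delta .
\]

Put $r'_l=\max\{r_l-3\delta,0\}$. Given $T$, let $T'=\{l\in T:r'_l>0\}$. If $T'$ is nonempty, then
\[
r'(T)\le r(T')-3\delta\le I(X'_{T'};Z'|X'_{(T')^c},Q)\le I(X'_T;Z'|X'_{T^c},Q).
\]
If $T'$ is empty, then $r'(T)=0$. So $r'\in C(W)$ by Theorem~\ref{winter}.
\end{proof}

\begin{theorem}\label{outer}
If $\Gamma$ is admissible for $W$, then $\cid(W)\subseteq\reg(\Gamma)$.
\end{theorem}

\begin{proof}
Let $R\in\cid(W)$. For each $\delta\in(0,1)$, Theorem~\ref{conv} and Lemma~\ref{single} give $r\in C(W)$ with
\[
R_k\le r_k+\max_{T\in\Gamma_k}r(T)+(11K+3)\delta\qquad\text{for all }k.
\]
Let $\delta\to0$ and use the compactness of $C(W)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainA}]
We have
\[
\reg(\Gamma(W))\subseteq\csim(W)\subseteq\cid(W)\subseteq\reg(\Gamma(W)).
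\]
The first inclusion is Theorem~\ref{ach}. The last follows from Lemma~\ref{admA} and Theorem~\ref{outer}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainB}]
In each of the five cases, Theorem~\ref{ach} shows that the stated region lies in $\csim(W)$. For the reverse inclusions we use Lemma~\ref{admB} and Theorem~\ref{outer}. The choice $S=\{1,2\}$ gives $\cid(W)\subseteq[0,C_\Sigma]^2$ for every channel. If $v_2$ is not fast, $S=\{1\}$ gives $\cid(W)\subseteq\reg_1$. If $v_1$ is not fast, $S=\{2\}$ gives $\cid(W)\subseteq\reg_2$. If $\max(v_1,v_2)$ is not fast, $S=\emptyset$ gives $\cid(W)\subseteq C(W)$. These inclusions cover all five cases.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AC} R. Ahlswede and N. Cai, A strong converse theorem for quantum multiple access channels, in \emph{General Theory of Information Transfer and Combinatorics}, LNCS 4123, Springer, 2006.
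\bibitem{AD} R. Ahlswede and G. Dueck, Identification via channels, \emph{IEEE Trans. Inf. Theory} 35 (1989).
\bibitem{AD2} R. Ahlswede and G. Dueck, Identification in the presence of feedback: a discovery of new capacity formulas, \emph{IEEE Trans. Inf. Theory} 35 (1989).
\bibitem{AV} R. Ahlswede and B. Verboven, On identification via multiway channels with feedback, \emph{IEEE Trans. Inf. Theory} 37 (1991).
\bibitem{AW} R. Ahlswede and A. Winter, Strong converse for identification via quantum channels, \emph{IEEE Trans. Inf. Theory} 48 (2002).
\bibitem{ABCH} N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler, Scale-sensitive dimensions, uniform convergence, and learnability, \emph{J. ACM} 44 (1997).
\bibitem{AB} M. Anthony and P. Bartlett, \emph{Neural Network Learning: Theoretical Foundations}, Cambridge University Press, 1999.
\bibitem{As} P. Assouad, Densit\'e et dimension, \emph{Ann. Inst. Fourier} 33 (1983).
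\bibitem{BD} H. Boche and S. Diadamo, The simultaneous identification capacity of the classical-quantum multiple access channel, arXiv:1812.03305.
\bibitem{Bu} M. V. Burnashev, On identification capacity of infinite alphabets or continuous-time channels, \emph{IEEE Trans. Inf. Theory} 46 (2000).
\bibitem{CPT} A. Chernikov, D. Palac\'in and K. Takeuchi, On $n$-dependence, \emph{Notre Dame J. Formal Logic} 60 (2019).
\bibitem{CT} A. Chernikov and H. Towsner, Hypergraph regularity and higher arity VC-dimension, arXiv:2010.00726; Higher-arity PAC learning, VC dimension and packing lemma, arXiv:2510.02420.
\bibitem{CDBW} P. Colomer, C. Deppe, H. Boche and A. Winter, Deterministic identification over channels with finite output: a dimensional perspective on superlinear rates, arXiv:2402.09117.
\bibitem{CM} L. N. Coregliano and M. Malliaris, A packing lemma for VCN$_k$-dimension and learning high-dimensional data, arXiv:2505.15688.
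\bibitem{DMRS} G. De Palma, M. Marvian, C. Rouz\'e and D. Stilck Fran\c{c}a, Limitations of variational quantum algorithms: a quantum optimal transport approach, \emph{PRX Quantum} 4 (2023).
\bibitem{HV} T. S. Han and S. Verd\'u, Approximation theory of output statistics, \emph{IEEE Trans. Inf. Theory} 39 (1993).
\bibitem{Ha} D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension, \emph{J. Combin. Theory Ser. A} 69 (1995).
\bibitem{KNR} I. Kremer, N. Nisan and D. Ron, On randomized one-round communication complexity, \emph{Comput. Complexity} 8 (1999).
\bibitem{Lo} P. L\"ober, \emph{Quantum Channels and Simultaneous ID Coding}, doctoral thesis, Universit\"at Bielefeld, 1999.
\bibitem{Oo} Y. Oohama, Outer bound of the capacity region for identification via multiple access channels, arXiv:1301.7046.
\bibitem{PSW} A. Pelecanos, J. Spilecki and J. Wright, The debiased Keyl's algorithm: a new unbiased estimator for full state tomography, arXiv:2510.07788.
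\bibitem{St} Y. Steinberg, New converses in the theory of identification via channels, \emph{IEEE Trans. Inf. Theory} 44 (1998).
\bibitem{Sz} B. Szegedy, An information theoretic approach to Sidorenko's conjecture, arXiv:1406.6738.
\bibitem{Wi} A. Winter, The capacity of the quantum multiple-access channel, \emph{IEEE Trans. Inf. Theory} 47 (2001).
\end{thebibliography}
\end{document}
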